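\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Fp}{\mathbb F_p}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cQ}{\mathcal Q}

\title{Resilient and private average consensus on unknown $(2f+1)$-connected broadcast networks without enumerating subnetworks}
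\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks what it costs to compute an exact average, resiliently and privately, when agents do not know the network. We consider $n$ agents on a synchronous, undirected, $(2f+1)$-connected network with local broadcast. A fixed set of at most $f$ agents behaves arbitrarily. Each agent knows only its neighbors, $n$, $f$, and a bound $D$ on the length of disjoint paths. We give a randomized protocol, without cryptographic assumptions, that computes the exact sum of the values the agents have broadcast, with probability $1-\delta$. For values of $b$ bits, its time and its communication per agent are polynomial in $f$, $D$, $b$ and $\log(n/\delta)$. The dependence on $n$ is therefore polylogarithmic on expanders and hypercubes. For this task the connectivity is necessary in incomplete networks. For fixed $f$ and the least valid $D$, the dependence on the network is polynomial in $\log n$ and in the least time that any protocol needs on it. We then obtain average consensus on $b$-bit states in which every faulty agent is either excluded or bound to one admissible state. This adds $O(fb)$ words per neighbor. Up to statistical distance $\delta$, a coalition that contains the faulty agents and hears its neighbors learns only what every exact averaging protocol reveals, even without faults.
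\end{abstract}

\section{Introduction}

Average consensus is the basic step by which sensors fuse measurements, robots agree on a reference, and processors combine gradients. When the agents cannot all be trusted, three properties are wanted together. The result should be exact, the initial states should stay hidden, and a few attackers should not be able to corrupt the computation. In a large network, this should require neither a map of the network nor the collection of everybody's data.

For \textbf{privacy}, the usual device is noise that cancels in the sum \cite{MH,MM,GKC}. When every message is heard by all neighbors of the sender, what can be hidden is determined by the messages that the observers miss \cite{FY,MM}.

For \textbf{resilience}, methods that discard extreme values \cite{LZKS} are local and cheap, but they do not return the average. Linear iterations give the exact average on $(2f+1)$-connected networks \cite{SH,PBB}. They require the weights of the whole network, examine the possible sets of faulty agents, and recover all initial states. Any method that recovers all states makes some agent transmit $\Omega(n)$ values when degrees are bounded. This also applies to flooding \cite{Dolev} and to the retrieval method of \cite{DSI}. Yuan and Ishii \cite{YI} avoid retrieval by letting agents monitor their neighbors, which needs two-hop information and a locally dense network.

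Other settings have their own results. Binary agreement on known broadcast networks is characterized in \cite{KNV}. Aggregation can be verified cheaply with cryptographic keys and a trusted base station \cite{CPS}. Against faulty \emph{links}, there are codes for sums on known acyclic networks \cite{WXG}, and algorithms whose running time is governed by path lengths rather than by $n$ \cite{HP,FP}. These do not cover a faulty agent, which controls all of its links.

Ramos, Silvestre, Teixeira and Pequito \cite{RSTP} seek all three properties for agents that know only their neighbors and the set of indices. Against faulty agents whose states converge, they run one consensus process on each subnetwork that omits at most $f$ agents. This takes $\Theta(n^f)$ states per agent for fixed $f$. It also discloses the initial states. If $f\ge1$, nobody is faulty and the subnetworks are connected, then by \cite[Lemma~2]{RSTP} each agent obtains both the average $\bar x$ of all states and the average $\bar x_{-v}$ without another agent $v$. Hence it obtains
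\[
x_v=n\bar x-(n-1)\bar x_{-v}.
\]
So privacy of each process does not give privacy of the collection, as \cite[Corollary~1]{RSTP} would need.

Our \textbf{main contribution} is an exact summation protocol for \emph{unknown} $(2f+1)$-connected undirected broadcast networks with $f$ \emph{arbitrary} faulty agents (Theorem~\ref{th:sum}). It is randomized, and it needs a bound $D$ on the length of disjoint paths. Its cost is polynomial in $f$, $D$ and the word length, which is logarithmic in $n$ (Proposition~\ref{pr:cost}). The connectivity cannot be lowered in incomplete networks, and for fixed $f$ a polynomial dependence on the least valid $D$ is unavoidable on every network (Proposition~\ref{pr:lower}). We know of no earlier method without cryptography that is exact on all unknown $(2f+1)$-connected expanders with $o(n)$ words per agent. Combined with known masking and verification techniques, the protocol gives resilient average consensus with the least leakage that exact averaging permits, up to an error $\delta$ (Theorems~\ref{th:sound} and~\ref{th:priv}).

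The idea is a dimension count. In $T$ rounds the faulty agents broadcast only $fT$ times, whereas $f+1$ disjoint non-faulty paths carry almost $(f+1)T$ independent vectors. We use the difference twice. First, it lets the agents build a random linear code while under attack. Second, when the code is run backwards to add the inputs, it leaves one linear function of the output that the attackers cannot influence. Nobody knows this function, but its existence makes a simple test sound, and a failed test can be traced to a faulty agent.

Several ingredients are borrowed. Random linear network coding is from \cite{Ho}, and bounding attackers by the dimension of what they inject is from \cite{Jaggi,KK}. Lemma~\ref{le:spread} adapts Haeupler's projection analysis \cite{Haeupler}. The reversal of a multicast code into a code for the sum appears in \cite{RD}. We also use linearity checks in the spirit of \cite{BLR}, dispute control \cite{BH}, and a standard type of range proof on shared data \cite{Prio,BBCGI}. What is new is the method for certifying a reversed code, and for tracing its failures, when the attackers took part in building it and nobody knows the graph.

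\section{Problem statement}

Let $\cG=(\cV,\mathcal E)$ be an undirected graph with $\cV=[n]=\{1,\dots,n\}$. We write $\cN_v$ for the set of neighbors of $v$, and $\cN[\cC]$ for a set $\cC$ together with all its neighbors. Agent $v$ has an initial state $x_v\in\{0,\dots,2^b-1\}$, which covers fixed-point numbers in a known range. We fix $f\ge1$ and $\delta\in(0,1/2)$.

\begin{assumption}\label{as:comm}
Communication is in synchronous rounds. Every message of an agent, faulty or not, is received identically by all its neighbors, who know the sender. A missing or malformed message is read as a fixed default value.\hfill$\star$
\end{assumption}

A \emph{fan} from $v$ to a set $\cR\not\ni v$ consists of one path from $v$ to each member of $\cR$, with the paths sharing only $v$. The paths are its \emph{legs}.

\begin{assumption}\label{as:net}
The graph is $(2f+1)$-connected. The integer $D\le n$ is such that every agent has a fan to every set of $2f+1$ other agents, with legs of at most $D$ edges.\hfill$\star$
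\end{assumption}

By Menger's theorem, $D=n$ is always valid. The least valid $D$ is known as the Rabin number, after \cite{Rabin}. Section~\ref{se:ex} bounds it for hypercubes and expanders.

\begin{assumption}\label{as:know}
A non-faulty agent knows $n,f,D,b,\delta$, its own index and the indices of its neighbors. It has no other information about $\cG$.\hfill$\star$
\end{assumption}

\begin{assumption}\label{as:fault}
The set $\cF$ of faulty agents is fixed in advance, and $|\cF|\le f$. These agents collude and have unlimited computing power. They may know $\cG$, all initial states, and all messages and coin tosses up to and including the current round. They do not know future coin tosses.\hfill$\star$
\end{assumption}

The first goal is that, with probability at least $1-\delta$, all non-faulty agents output the same set $\cX\subseteq\cF$ and the same number
\begin{equation}\label{eq:goal}
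\frac1{n-|\cX|}\sum_{v\notin\cX}\tilde x_v,
\qquad\text{where }\tilde x_v\in\{0,\dots,2^b-1\},\quad \tilde x_v=x_v\text{ for }v\notin\cF.
\end{equation}
This number is within $f2^b/n$ of the average of the non-faulty agents, and equals it when $\cX=\cF$. One cannot always have $\cX=\cF$, because a faulty agent may follow the protocol with a state of its choice.

The second goal is privacy against a coalition $\cC\supseteq\cF$ of any size, whose other members are curious but follow the protocol. Its \emph{view} consists of its members' states and coins and of all messages sent by $\cN[\cC]$. When we discuss privacy, the faulty agents act on $\cG$ and this view alone. Let $\cG_\cC$ be the graph on $\cV\setminus\cC$ formed by the edges of $\cG$ with at least one end outside $\cN[\cC]$. We want $\cC$ to learn only the sum of the states in each component of $\cG_\cC$.

\begin{remark}\label{re:leak}
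A nonempty coalition learns these sums in every protocol that surely returns the exact average, even without faults. The argument is classical. Let $\mathcal K$ be a component, and take two executions with the same view. Every edge leaving $\mathcal K$ has both ends in $\cN[\cC]$, so it carries the same messages in both. Combining the states and coins of $\mathcal K$ from one execution with those of the remaining agents from the other gives the same view again, and hence the same output. So the two sums over $\mathcal K$ agree. Note that $v\notin\cC$ is a component by itself exactly when $\cN[\{v\}]\subseteq\cN[\cC]$, which for a single observer is the condition of \cite{MM}.\hfill$\blacktriangle$
\end{remark}

We compute in a prime field $\Fp$, whose elements we call \emph{words}. We take $p>n2^b$ and $p\ge(nb/\delta)^{c_0}$ for a large absolute constant $c_0$, with $\log p=O(b+\log(n/\delta))$.

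A quantity is \emph{public} if all non-faulty agents know it. It is \emph{announced} by $u$ if it is a prescribed function of public data and of the past messages of $u$. By Assumption~\ref{as:comm}, it is then well defined and known to every non-faulty neighbor of $u$, even if $u$ is faulty. The core of the paper is the \emph{summation problem}: each agent $u$ has announced a word $y_u$, and $\sum_{u\in\cV}y_u$ must become public.

\section{Resilient and private average consensus on unknown networks}

We first describe the building blocks. Algorithm~\ref{al:spread} makes announced data public. Algorithms~\ref{al:trace} and~\ref{al:sum} solve the summation problem, and Algorithm~\ref{al:main} uses them for private averaging. The guarantees are proved in Section~\ref{se:main}. Throughout,
\begin{equation}\label{eq:TN}
T=2(f+1)D,\qquad N=fT+1,
\end{equation}
and $e_1,\dots,e_N$ are the unit vectors of $\Fp^N$. Our choice of $p$ gives $p\ge T$.

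\subsection{Design to achieve agreement}

\begin{algorithm}[H]
\caption{\textsc{Spread}$(\cQ)$, at agent $u$}\label{al:spread}
\begin{algorithmic}[1]
\STATE Set $K_u=\Fp^N$ if $u\in\cQ$, and $K_u=\{0\}$ otherwise.
\FOR{$t=1,\dots,T$}
\STATE Broadcast a fresh uniformly random vector of $K_u$.
\STATE Replace $K_u$ by the span of $K_u$ and the vectors heard in this round, one per neighbor.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Suppose that each agent has announced a bit. A \emph{flag} is an execution of \textsc{Spread} in which $u$ joins $\cQ$ if its own bit or that of a neighbor is $1$. Agent $u$ outputs $1$ if it ends with $K_u=\Fp^N$, and $0$ otherwise. Lemma~\ref{le:flag} shows that this computes the OR of the bits. Three operations follow.
\begin{itemize}
\item To \emph{publish} a value announced by a given agent, use one flag per bit, in parallel. The bits of all other agents are $0$ by definition.
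\item To find the \emph{maximum} of announced integers, use binary search with flags.
\item To \emph{draw challenges}, agents $1,\dots,f+1$ each broadcast a fresh uniform word, and these words are published. At least one comes from a non-faulty agent.
\end{itemize}

\subsection{Design to achieve accuracy}

Summation proceeds in phases. The agents keep a public set $\cZ$ of \emph{expelled} agents and a public list of \emph{disputes}, which are unordered pairs of agents. In each phase, the \emph{roots} are $\cR=[2f+1]\setminus\cZ$, and $\cW=\cV\setminus(\cR\cup\cZ)$.

\paragraph{Setup.} The agents execute \textsc{Spread}$(\cR)$, each ignoring the neighbors that are expelled or in dispute with it. Every agent outside $\cZ$ owns $T$ \emph{ordinary slots}, with times $1,\dots,T$. The vector $a_\sigma$ of such a slot is what its owner $o(\sigma)$ broadcast at that time. Every $v\in\cW$ also owns $N$ \emph{input slots} $\langle v,i\rangle$, all with time $T+1$, and we define $a_{\langle v,i\rangle}=e_i$.

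Next, each $v\in\cW$ broadcasts a \emph{recipe} for each of its slots $\sigma$. This is a list of at most $N$ slots $\tau$, with nonzero coefficients $c_{\sigma\tau}$, such that
\begin{equation}\label{eq:recipe}
a_\sigma=\sum_\tau c_{\sigma\tau}a_\tau.
\end{equation}
A non-faulty agent lists only slots of smaller time, owned by neighbors it did not ignore. It can do so provided it ends with $K_v=\Fp^N$.

A recipe of $v$ is read as empty if it is too long, or if it names anything other than slots of smaller time whose owners are neither $v$ nor in dispute with $v$. Slots of roots have empty recipes, and unlisted coefficients are $0$. A faulty agent can still violate \eqref{eq:recipe}, or name agents that are not its neighbors.

\paragraph{Runs.} An \emph{injection} $\iota$ assigns to each slot a word announced by its owner. A \emph{run} with injection $\iota$ sends these words through the recipes in reverse time. For an input slot, $z_\sigma=\iota_\sigma$ by definition, and nothing is sent. For $t=T,\dots,1$, the owner $u$ of each ordinary slot $\sigma$ of time $t$ broadcasts
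\begin{equation}\label{eq:run}
z_\sigma=\iota_\sigma+\sum_{\tau:\ o(\tau)\in\cN_u}c_{\tau\sigma}z_\tau .
\end{equation}
If $u$ is faulty, $z_\sigma$ denotes whatever it broadcasts. The \emph{result} of the run is
\begin{equation}\label{eq:result}
\mu=\sum_{\sigma:\ o(\sigma)\in\cR}z_\sigma a_\sigma\in\Fp^N.
\end{equation}
Each root's part of this sum is announced and is then published, so $\mu$ is public. Without faults, \eqref{eq:recipe} and \eqref{eq:run} give $\mu=\sum_\sigma\iota_\sigma a_\sigma$.

\paragraph{Trials.} Let $\cJ\subseteq\cW$, and let each $v\in\cJ$ have an announced word $\xi_v$. A \emph{trial} on $\cJ$ consists of $N$ runs. The $i$th injects $\xi_v$ at $\langle v,i\rangle$ for $v\in\cJ$, and $0$ elsewhere. Its result is the $i$th column of an $N\times N$ matrix $M$. We use two kinds of trial.
\begin{itemize}
\item A \emph{data trial} has $\xi_v=y_v$. It \emph{passes} if $M$ is a multiple of the identity $I_N$.
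\item A \emph{pilot trial} has $\xi_v=\rho^v$ for a public $\rho$. It \emph{passes} if $M=\big(\sum_{v\in\cJ}\rho^v\big)I_N$.
\end{itemize}

\subsection{Design to achieve resilience}

A failed trial is first narrowed down to one agent's input, and then followed through the recipes. Write $\mathbf 1_\sigma$ for the indicator of a slot. A \emph{witness} is a completed run, with public injection $\gamma\mathbf 1_\sigma$, whose result differs from $\gamma a_\sigma$.

In Algorithm~\ref{al:trace}, each number $d_\sigma$ is announced by $o(\sigma)$. A slot of largest time with $d_\sigma\neq0$ is therefore found by one maximum over pairs (time, owner).

\begin{algorithm}[H]
\caption{\textsc{Trace}}\label{al:trace}
\small
\begin{algorithmic}[1]
\STATE \textbf{Input:} a failed trial on a nonempty set $\cJ$.
\WHILE{$|\cJ|>1$}
\STATE Split $\cJ$ into halves, and perform the trial with the same $\xi$ on each.
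\STATE For each of the $N$ runs let $d=z-z'-z''$, where $z$ belongs to $\cJ$ and $z',z''$ to the halves.
\STATE If some $d\ne0$, expel the owner of a slot of largest time at which some $d$ is nonzero, and \textbf{stop}.\label{st:lin}
\STATE Replace $\cJ$ by a half whose trial failed.
\ENDWHILE
\STATE Now $\cJ=\{v\}$. Publish $\xi_v$, and take as witness a run $i$ whose result is not $\xi_ve_i$.
\LOOP
\STATE Let the witness have injection $\gamma\mathbf 1_\sigma$ and values $z$, and let $u=o(\sigma)$.
\STATE Publish $a_\sigma$, the recipe of $\sigma$, and $a_\tau$ for each listed $\tau$.
\STATE If $u\in\cW$ and \eqref{eq:recipe} is false, expel $u$ and \textbf{stop}.\label{st:rec}
\STATE For each listed $\tau$, perform a run with injection $\gamma c_{\sigma\tau}\mathbf 1_\tau$, with values $z^\tau$.
\IF{one of these runs is a witness}
\STATE Make it the current witness.
\ELSE
\STATE Let $d=z-\gamma\mathbf 1_\sigma-\sum_\tau z^\tau$. Find a slot $\sigma'$ of largest time with $d_{\sigma'}\ne0$, and let $u'=o(\sigma')$.\label{st:diff}
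\STATE If $c_{\sigma\sigma'}=0$, expel $u'$. Otherwise record the dispute $\{u,u'\}$. \textbf{Stop}.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{\textsc{Sum}$(y)$}\label{al:sum}
\small
\begin{algorithmic}[1]
\STATE Start with $\cZ=\emptyset$, no disputes, and $S=0$.
\WHILE{$\cW\neq\emptyset$}
\STATE Perform the setup, and then draw challenges $\rho_1,\dots,\rho_{f+1}$.
\STATE On $\cW$, perform the data trial and one pilot trial per challenge.
\STATE If all pass, let $SI_N$ be the matrix of the data trial, and leave the loop.
\STATE Apply \textsc{Trace} to a failed trial. Expel every agent that is in $f+1$ disputes.
\ENDWHILE
\STATE Publish $y_v$ for all $v\notin\cW$, and \textbf{return} $S+\sum_{v\notin\cW}y_v$.
\end{algorithmic}
\end{algorithm}

All choices among public alternatives follow a fixed rule. Each call is allotted the worst-case numbers of rounds and words in Proposition~\ref{pr:cost}. An agent that cannot execute a step, or would exceed these budgets, abandons the call and returns $0$.

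\subsection{Design to achieve privacy}

Masking alone would let a faulty agent hide an arbitrarily large state. So each agent also shows that its masked state consists of $b$ bits. Agent $v$ writes $x_v=\sum_{j=0}^{b-1}2^j\beta_j$, draws uniform words $r_{ij}$ for $i\in[f+1]$ and $0\le j<b$, and forms the vector
\begin{equation}\label{eq:w}
w_v=(\beta_j,\ r_{ij},\ q_{ij},\ q'_{ij})_{i,j},\qquad q_{ij}=r_{ij}^2,\qquad q'_{ij}=r_{ij}(2\beta_j-1).
\end{equation}
On arbitrary vectors of this format, and for $\rho=(\rho_1,\dots,\rho_{f+1})$, define the linear maps
\[
\phi(w)=\sum_j2^j\beta_j,\qquad
\psi_\rho(w)=\big(r_{ij}+\rho_i\beta_j,\ \ q_{ij}+\rho_iq'_{ij}\big)_{i,j}.
\]
For $s=(s_{ij})$, put $\chi_\rho(s)=\big(s_{ij},\ s_{ij}(s_{ij}-\rho_i)\big)_{i,j}$. For all words $r,\rho_i,\beta$,
\begin{equation}\label{eq:quad}
(r+\rho_i\beta)(r+\rho_i\beta-\rho_i)=r^2+\rho_i\,r(2\beta-1)+\rho_i^2\beta(\beta-1).
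\end{equation}
Hence the vector \eqref{eq:w} satisfies
\begin{equation}\label{eq:valid}
\psi_\rho(w_v)=\chi_\rho(s_v),\qquad\text{where } s_v=(r_{ij}+\rho_i\beta_j)_{i,j}.
\end{equation}

We need one more operation. Suppose that $g\in\Fp^m$ is a sum of vectors, one announced by each agent. To \emph{search} $g$, draw challenges and use \textsc{Sum} to compute $\sum_{j=1}^m\rho_i^jg_j$ for each $i$. If all these vanish, declare $g=0$. Given correct sums, this is wrong with probability at most $m/p$. Otherwise fix a challenge with a nonzero sum, and halve the range of $j$ repeatedly, keeping a half with a nonzero sum. This finds an index with $g_j\ne0$. A search makes $O(f+\log m)$ calls to \textsc{Sum}.

\subsection{Main algorithm}\label{se:main}

\begin{algorithm}[H]
\caption{\textsc{Private\_Average}}\label{al:main}
\small
\begin{algorithmic}[1]
\STATE \emph{Lists.} Set $\cX=\emptyset$. Each $u$ broadcasts the list $\Lambda_u=\cN_u$. Repeatedly search the vector with entries $\mathbb I(v\in\Lambda_u)-\mathbb I(u\in\Lambda_v)$, $u<v$, until it is declared zero. Delete the two agents of each pair found from each other's lists. When an agent has been in $f+1$ such pairs, add it to $\cX$, empty its list, and delete it from all lists.
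\STATE \emph{Noise.} For each $v\in\Lambda_u$, agent $u$ broadcasts a uniform vector $\eta_{uv}$ of the format of $w_v$. In the next round, each $v$ broadcasts $\eta_{vv}=w_v-\sum_{u\in\Lambda_v}\eta_{uv}$. All other $\eta_{uv}$ are $0$. Define $\tilde w_v=\sum_u\eta_{uv}$, using the vectors actually sent.
\STATE \emph{Responses.} Draw challenges $\rho$. Each $v$ broadcasts $s_v$.
\STATE \emph{Range check.} Repeatedly search the vector $\big(\psi_\rho(\tilde w_v)-\chi_\rho(s_v)\big)_{v\notin\cX}$ until it is declared zero. Each time, add to $\cX$ the agent $v$ whose entry was found.
\STATE \emph{Average.} Apply \textsc{Sum} to $y_u=\sum_{v\notin\cX}\phi(\eta_{uv})$. Read the result in $\{0,\dots,p-1\}$, divide it by $n-|\cX|$, and output it together with $\cX$.
\end{algorithmic}
\end{algorithm}

We now prove the guarantees. The first lemma says that $f+1$ short non-faulty paths deliver the whole space, whatever the faulty agents add.

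\begin{lemma}\label{le:spread}
Consider \textsc{Spread}$(\cQ)$, where no non-faulty agent ignores a non-faulty neighbor. Let $v$ be non-faulty, and suppose it has a fan to $f+1$ members of $\cQ$ whose legs have at most $D$ edges and contain no faulty agent. Then $v$ ends with $K_v=\Fp^N$ with probability at least $1-1/p$.
\end{lemma}

\begin{proof}
Fix a nonzero linear functional $h$ on $\Fp^N$. Call a non-faulty agent $u$ \emph{informed} if $h$ does not vanish on $K_u$. Informed agents stay informed, and the far end of each leg is informed from the start. The \emph{front} of a leg is its informed agent closest to $v$.

While $v$ is not informed, the $f+1$ fronts are distinct agents, determined by the earlier rounds. Each front broadcasts a vector outside $\ker h$ with probability $1-1/p$, independently of the past and of the other fronts. Call this a success. A success moves that front closer to $v$. Once $v$ is informed, continue with artificial independent experiments, so that there are $(f+1)T$ independent experiments in all.

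If $v$ is uninformed after $T$ rounds, then each leg had at most $D-1$ successes. Since $p\geq T$, this has probability at most
\[
\left(\binom T{D-1}p^{-(T-D+1)}\right)^{f+1}\le p^{-(f+1)(T-2D+2)}=p^{-(N+2f+1)},
\]
where the equality uses \eqref{eq:TN}. If $K_v\ne\Fp^N$, then $v$ is uninformed for some $h$. A union bound over fewer than $p^N$ functionals finishes the proof.
\end{proof}

\begin{lemma}\label{le:flag}
With probability at least $1-n/p$, a flag gives every non-faulty agent the OR of all announced bits, including those of faulty agents.
\end{lemma}

\begin{proof}
Suppose all bits are $0$. Then no non-faulty agent joins $\cQ$. By induction on the rounds, every non-faulty $K_v$ lies in the span of the vectors sent by faulty agents. That span has dimension at most $fT<N$, so all non-faulty agents output $0$.

Suppose the bit of $u$ is $1$. Every non-faulty agent in $\cN[\{u\}]$ joins $\cQ$ and outputs $1$. Any other non-faulty agent has a fan to $2f+1$ neighbors of $u$, by Assumption~\ref{as:net}. At least $f+1$ legs contain no faulty agent, so Lemma~\ref{le:spread} applies.
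\end{proof}

In the next two lemmas, we analyze a phase with all flags returning the correct value. The first shows that passing the trials certifies the sum. It assumes nothing about the validity of the recipes.

\begin{lemma}\label{le:cert}
Condition on any outcome of the setup. The probability that all $f+2$ trials on $\cW$ pass while $S\ne\sum_{v\in\cW}y_v$ is at most $n/p$.
\end{lemma}

\begin{proof}
In a run, let $\zeta$ collect the values $z_\sigma$ at the ordinary slots of faulty agents. It has at most $fT$ entries. At input slots, including those of faulty agents, $z_\sigma=\iota_\sigma$. At all remaining slots \eqref{eq:run} holds. By induction on decreasing time, the result is
\[
\mu=\Phi\iota+\Psi\zeta,
\]
where the linear maps $\Phi$ and $\Psi$ depend only on $\cG$, $\cF$ and the setup. In particular, they are the same for all runs of the phase.

The rank of $\Psi$ is at most $fT<N$. So we can fix a functional $h$ and an index $i$ with $h\Psi=0$ and $h(e_i)=1$. Put $\omega_v=h(\Phi\mathbf 1_{\langle v,i\rangle})$ for $v\in\cW$. If a trial on $\cW$ with values $\xi$ has matrix $S'I_N$, then applying $h$ to its $i$th column gives
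\begin{equation}\label{eq:omega}
S'=\sum_{v\in\cW}\omega_v\xi_v .
\end{equation}
If every $\omega_v$ equals $1$, a passing data trial therefore gives the correct sum.

Otherwise $\sum_{v\in\cW}(\omega_v-1)X^v$ is a nonzero polynomial of degree at most $n$, fixed before the challenges are drawn. By \eqref{eq:omega}, a pilot trial passes only if its challenge is a root. For the first non-faulty challenger, this has probability at most $n/p$.
\end{proof}

The next lemma shows that the attackers lose something each time they make a trial fail.

\begin{lemma}\label{le:trace}
Suppose that every non-faulty $v\in\cW$ ended the setup with $K_v=\Fp^N$. Then \textsc{Trace} stops after at most $\lceil\log_2n\rceil+T+1$ iterations. It either expels a faulty agent, or records a new dispute between two agents outside $\cZ$, at least one of which is faulty.
\end{lemma}

\begin{proof}
Consider the first loop. The injection for $\cJ$ is the sum of the injections for its halves, so $d$ vanishes at input slots. At an ordinary slot $\sigma$ of a non-faulty agent, \eqref{eq:run} makes $d_\sigma$ a linear combination of values $d_\tau$ of larger time. Hence the slot chosen in step~\ref{st:lin} has a faulty owner.

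If every $d$ vanishes, then \eqref{eq:result} gives $M=M'+M''$. Were both halves to pass, the trial on $\cJ$ would pass, so one half fails. When $\cJ=\{v\}$, failure implies $M\ne\xi_vI_N$, so a witness exists.

In the second loop, the time of the witness slot decreases at every iteration, so there are at most $T+1$ iterations. Recipes of non-faulty agents in $\cW$ satisfy \eqref{eq:recipe}, so step~\ref{st:rec} expels only faulty agents.

Suppose step~\ref{st:diff} is reached, and let $\mu$ be the result of the witness. Then
\[
\sum_{\nu:\ o(\nu)\in\cR}d_\nu a_\nu=\mu-\gamma a_\sigma\ne0 .
\]
If $u\in\cR$, this holds because the recipe is empty. If $u\in\cW$, it holds because the results of the new runs add up to $\sum_\tau\gamma c_{\sigma\tau}a_\tau=\gamma a_\sigma$. Thus $\sigma'$ exists. It is an ordinary slot, since $d$ vanishes at input slots.

Assume that $u'$ is non-faulty. Write \eqref{eq:run} at $\sigma'$ for the witness, and subtract the same equation for each new run. Using $z-\sum_\tau z^\tau=d+\gamma\mathbf 1_\sigma$, we obtain
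\[
d_{\sigma'}=-\gamma c_{\sigma\sigma'}+\sum_{\nu:\ o(\nu)\in\cN_{u'}}c_{\nu\sigma'}\big(d_\nu+\gamma\,\mathbb I(\nu=\sigma)\big)
=-\gamma c_{\sigma\sigma'}\,\mathbb I(u\notin\cN_{u'}).
\]
The last equality holds because $c_{\nu\sigma'}\ne0$ only for slots $\nu$ of larger time than $\sigma'$, where $d_\nu=0$. Since $d_{\sigma'}\ne0$, we get $c_{\sigma\sigma'}\ne0$ and $u\notin\cN_{u'}$. So $u$ listed a slot of a non-neighbor, and $u$ is faulty.

Consequently, $c_{\sigma\sigma'}=0$ forces $u'$ to be faulty, and in any case one of $u,u'$ is faulty. If $c_{\sigma\sigma'}\ne0$, the rule for reading recipes guarantees that $u\ne u'$ and that the two were not already in dispute.
\end{proof}

\begin{theorem}[Exact summation]\label{th:sum}
Under Assumptions~\ref{as:comm}--\ref{as:fault}, with probability at least $1-\delta$, Algorithm~\ref{al:sum} ends within $f(f+1)+1$ phases and returns $\sum_{u\in\cV}y_u$ to every non-faulty agent.
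\end{theorem}

\begin{proof}
Call the following events \emph{unlucky}: a flag errs; a non-faulty $v\in\cW$ ends a setup with $K_v\ne\Fp^N$; all trials on $\cW$ pass with a wrong $S$.

Until an unlucky event occurs, the non-faulty agents hold the same records. By Lemma~\ref{le:trace}, every dispute contains a faulty agent. A non-faulty agent is therefore in at most $f$ disputes, and $\cZ\subseteq\cF$.

Charge each failed phase to the agent that \textsc{Trace} expels, or to a faulty member of the new dispute. An agent is expelled by its $(f+1)$th charge at the latest, and is not charged again. So at most $f(f+1)$ phases fail. On leaving the loop, $S=\sum_{v\in\cW}y_v$, and the at most $3f+1$ remaining values are published correctly.

It remains to bound the probability of a first unlucky event. Lemmas~\ref{le:flag} and~\ref{le:cert} give $n/p$ for each event of the first and third kinds. For the second kind, a non-faulty $v\in\cW$ has a fan to $[2f+1]$ with $f+1$ short non-faulty legs. Their ends are roots, since $\cZ\subseteq\cF$, and non-faulty neighbors do not ignore each other. So Lemma~\ref{le:spread} gives $n/p$ per setup. As $f,D\le n$, there are $n^{O(1)}\log p$ flags and phases. The total probability is at most $n^{O(1)}(\log p)/p$, which is below $\delta$ for large $c_0$.
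\end{proof}

In particular, once the values have been announced, the faulty agents cannot change the sum, nor even withdraw their own values.

\begin{theorem}[Soundness]\label{th:sound}
Under Assumptions~\ref{as:comm}--\ref{as:fault}, with probability at least $1-\delta$, Algorithm~\ref{al:main} achieves \eqref{eq:goal}, with the values $\tilde x_v$ fixed at the end of step~2. If the messages of the faulty agents are prescribed in advance, then with probability at least $1-\delta$ also $\cX=\cF$, and the output is exactly the average of the non-faulty agents.
\end{theorem}

\begin{proof}
Every vector searched is a sum of announced vectors, because $\psi_\rho$ is linear. Call an execution \emph{regular} if all flags, sums and searches answer correctly, and consider a regular execution.

A pair of non-faulty agents has entry $0$ in step~1, and no pair is found twice. So only faulty agents enter $\cX$ in that step, and at most $f(f+1)$ pairs are found. Afterwards the lists are symmetric. The list of a non-faulty agent contains only true neighbors, and contains all its non-faulty neighbors.

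Hence $\tilde w_v=w_v$ for every non-faulty $v$. By \eqref{eq:valid}, step~4 adds only faulty agents to $\cX$, so it makes at most $f+1$ searches. These counts and the proof of Theorem~\ref{th:sum} show that an execution is irregular with probability at most $(nb)^{O(1)}(\log p)/p$.

Suppose that $\tilde w_v$ has a coordinate $\beta_j\notin\{0,1\}$, and let $i$ be a non-faulty challenger. If $v$ stays outside $\cX$, then $\psi_\rho(\tilde w_v)=\chi_\rho(s_v)$. By \eqref{eq:quad}, the coordinates of $\tilde w_v$ then satisfy
\[
\rho_i^2\,\beta_j(\beta_j-1)+\rho_i\big(r_{ij}(2\beta_j-1)-q'_{ij}\big)+r_{ij}^2-q_{ij}=0 .
\]
This quadratic was fixed before $\rho_i$ was drawn, so the event has probability at most $2/p$. Outside these events, $\tilde x_v=\phi(\tilde w_v)$ lies in $\{0,\dots,2^b-1\}$ for all $v\notin\cX$. Finally, $\sum_uy_u=\sum_{v\notin\cX}\tilde x_v$ in $\Fp$, and the integer sum is less than $p$. This proves \eqref{eq:goal}.

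For the last claim, let $v$ be faulty and outside $\cX$ after step~1. It has at least $f+2$ non-faulty neighbors and was in at most $f$ pairs. So some non-faulty $u$ still lists $v$ and sends a uniform $\eta_{uv}$. If the faulty messages are prescribed, then $\tilde w_v$ is uniform, and its coordinate $\beta_0$ is a bit with probability $2/p$. When it is not a bit, $v$ enters $\cX$ by the previous paragraph. For large $c_0$, all the error probabilities add up to at most $\delta$.
\end{proof}

Prescribed messages include stubborn agents and the faulty trajectories used in the examples of \cite{RSTP}. We next show that the attackers gain no information by forcing repetitions and traces.

\begin{theorem}[Privacy]\label{th:priv}
Under Assumptions~\ref{as:comm}--\ref{as:fault}, let $\cC\supseteq\cF$, and let the faulty agents act only on $\cG$ and the view of $\cC$. Suppose that the state vectors $x$ and $x'$ agree on $\cC$ and have the same sum on each component of $\cG_\cC$. Then the views of $\cC$ in Algorithm~\ref{al:main} under $x$ and $x'$ are at total variation distance at most $\delta$.
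\end{theorem}

\begin{proof}
Call the words $r_{ij}$ and the vectors $\eta_{uv}$, $u\neq v$, drawn by non-faulty agents the \emph{noise}. Fix all other coins. This fixes step~1, identically under $x$ and $x'$. When step~1 is regular, we construct a bijection of the noise that carries each regular execution under $x$ to an execution under $x'$ with the same view. The noise is uniform, and irregular executions have probability at most $\delta$, so this suffices.

Let $\cU=\cV\setminus\cN[\cC]$ be the set of agents that $\cC$ does not hear. Each $u\in\cU$ has only non-faulty neighbors, so $\Lambda_u=\cN_u$. Form the bipartite graph between a copy of $\cU$ and $\cV$ that joins $u$ to each $v\in\cN[\{u\}]$. An isolated $v$ lies in $\cC$ or is a singleton component of $\cG_\cC$, so $x_v=x'_v$. Every other component meets $\cV$ in a component of $\cG_\cC$, on which $x'-x$ sums to zero. Routing along spanning trees gives words $\lambda_{uv}$ on the edges such that
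\[
\sum_u\lambda_{uv}=x'_v-x_v\quad(v\in\cV),\qquad\sum_v\lambda_{uv}=0\quad(u\in\cU).
\]
For each non-isolated $v$, fix an adjacent $u(v)\in\cU$.

\emph{The map for given challenges.} Fix a value of $\rho$. For each non-faulty agent, with bits $\beta_j$ under $x$ and $\beta'_j$ under $x'$, set $r'_{ij}=r_{ij}+\rho_i(\beta_j-\beta'_j)$. Let $w'_v$ be the corresponding vector \eqref{eq:w}. Then $s_v$ is unchanged, so $\psi_\rho(w'_v-w_v)=0$ by \eqref{eq:valid}. For isolated $v$ we have $w'_v=w_v$.

Let $\kappa$ be the vector with $\beta_0=1$, $r_{i0}=-\rho_i$ and all other coordinates $0$. Then $\phi(\kappa)=1$ and $\psi_\rho(\kappa)=0$. On the edges of the bipartite graph, define
\[
\theta_{uv}=\lambda_{uv}\kappa+\mathbb I\big(u=u(v)\big)\,\big(w'_v-w_v-(x'_v-x_v)\kappa\big).
\]
These vectors satisfy
\begin{equation}\label{eq:theta}
\sum_u\theta_{uv}=w'_v-w_v,\qquad\psi_\rho(\theta_{uv})=0,\qquad\sum_v\phi(\theta_{uv})=0 .
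\end{equation}

Let $\Theta_\rho$ replace $r$ by $r'$, and add $\theta_{uv}$ to $\eta_{uv}$ for $u\in\cU$ and $v\in\cN_u$. It is a bijection, because it shifts $r$ by a constant and $\eta$ by a function of $r$. By the first identity in \eqref{eq:theta}, the message $\eta_{vv}$ changes by $\theta_{vv}$ if $v\in\cU$, and is unchanged otherwise. So the view up to the end of step~2 is preserved, for every $\rho$.

\emph{The bijection.} Given the noise, apply $\Theta_\rho$, where $\rho$ is the tuple of challenges broadcast in step~3 under $x$. That tuple is determined by the fixed coins and the preserved view, so the same tuple is broadcast under $x'$. Thus $\rho$ can be recovered from the image. The map is therefore injective, and hence bijective.

\emph{The remaining steps.} In a regular execution, later messages of non-faulty agents depend on the states and the noise only through $s_v$, $\psi_\rho(\eta_{uv})$ and $y_u$. The first two are preserved, by the choice of $r'$ and by \eqref{eq:theta}. For $u\notin\cU$, no term of $y_u$ changes. For $u\in\cU$, the set $\cN[\{u\}]$ is disjoint from $\cX\subseteq\cF$, so $y_u$ changes by $\sum_v\phi(\theta_{uv})=0$. By induction on the rounds, all later messages coincide, including those of the faulty agents.
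\end{proof}

By Remark~\ref{re:leak}, the component sums are the least that an exact protocol can reveal. One protocol attains this for all coalitions $\cC\supseteq\cF$ simultaneously. We turn to its cost.

\begin{proposition}[Complexity]\label{pr:cost}
Algorithm~\ref{al:sum} takes $O(f^4D^2\log^2n)$ rounds, and each non-faulty agent broadcasts $O(f^{11}D^5\log n\log p)$ words in total, whatever its degree. Algorithm~\ref{al:main} costs as much as $O\big(f^2(f+\log(nb))\big)$ calls to Algorithm~\ref{al:sum}, plus $O(fb|\cN_v|)$ words for agent $v$. Local computation is polynomial in $n$ and $\log p$, with an exponent independent of $f$.
\end{proposition}

\begin{proof}
A flag takes $T$ rounds and $TN$ words. Publishing $m$ words takes $O(m\log p)$ parallel flags. Each maximum in \textsc{Trace} takes $O(\log n)$ successive flags.

A trial, or an iteration of \textsc{Trace}, performs $O(N)$ parallel runs, publishes $O(fN^2)$ words and computes at most one maximum. This takes $O(T\log n)$ rounds and $O(fTN^3\log p)$ words. The setup, the challenges and the final publication cost no more. A phase has $O(f+\log n+T)=O(T\log n)$ such steps, and there are $O(f^2)$ phases. Substituting $T=O(fD)$ and $N=O(f^2D)$ gives the first claim.

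Algorithm~\ref{al:main} makes $O(f^2)$ searches of vectors of length $O(n^2b)$, and each $\eta_{uv}$ has $O(fb)$ coordinates. All local work is arithmetic and linear algebra in polynomial dimension.
\end{proof}

The time of Algorithm~\ref{al:sum} remains polynomial in $f$, $D$ and $\log p$ if an agent may send only one word per round, since each round can be stretched to the word budget.

Finally, we show that both the connectivity and the dependence on $D$ are needed. Let $D^*$ be the largest diameter of a subnetwork $\cG\setminus\cS$ with $|\cS|\le2f$. Part (i) is a timed form of the classical two-scenario argument \cite{Dolev}.

\begin{proposition}[Lower bound]\label{pr:lower}
Let $\cG$ be any undirected graph, and let Assumptions~\ref{as:comm} and~\ref{as:fault} hold.
\begin{enumerate}
\item[(i)] A protocol that solves the summation problem within $t$ rounds with probability greater than $1/2$ has $t\ge D^*-1$, even if the agents know $\cG$ and messages are unbounded. In particular, none exists if $\cG$ is neither complete nor $(2f+1)$-connected.
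\item[(ii)] If $\cG$ is $(2f+1)$-connected, the least valid $D$ is at most $(D^*+1)^{2f+1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take $u,v$ at distance $D^*$, possibly infinite, in $\cG\setminus\cS$. Partition $\cS$ into $\cS_0$ and $\cS_1$, each of size at most $f$. Form a system with one copy of $\cS$ and two copies of $\cG\setminus\cS$. In copy $i\in\{0,1\}$ let $y_u=i$, and let all other values be $0$. Both copies hear $\cS$ and use the same coins. The agents of $\cS_i$ hear their neighbors in $\cS$ and in copy $i$. Everybody follows the protocol.

For each $i$, copy $i$ together with $\cS$ is an execution on $\cG$ with sum $i$. In it the set $\cS_{1-i}$ is faulty and simulates the other copy, which Assumption~\ref{as:fault} permits. After $t$ rounds, the two copies of an agent can differ only if it is within distance $t+1$ of $u$ in $\cG\setminus\cS$. If $t<D^*-1$, the two copies of $v$ give the same output. So one of them errs with probability at least $1/2$.

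(ii) Fix $v$ and a set $\cR$ of $2f+1$ other agents. For each $\cS\not\ni v$ with $|\cS|\le2f$, choose a path $P_\cS$ from $v$ to $\cR$ that avoids $\cS$ and has at most $D^*$ edges. Start from $\cS=\emptyset$. While $|\cS|<2f$, branch to $\cS\cup\{w\}$ for each $w\ne v$ on $P_\cS$. The union $\mathcal H$ of the paths encountered has at most $\sum_{j=1}^{2f+1}(D^*)^j\le(D^*+1)^{2f+1}$ vertices other than $v$.

Let $\mathcal Y\not\ni v$ have at most $2f$ vertices. Whenever $P_\cS$ meets $\mathcal Y$, follow the branch of a vertex in the intersection. This keeps $\cS\subseteq\mathcal Y$ and enlarges $\cS$, so it ends at a path of $\mathcal H$ that avoids $\mathcal Y$. By Menger's theorem, $\mathcal H$ contains a fan from $v$ to $\cR$.
\end{proof}

\begin{corollary}
Fix $f$, let Assumptions~\ref{as:comm}--\ref{as:fault} hold, and let $D$ be the least valid bound. Let $t^*$ be the least number of rounds in which any protocol solves the summation problem on $\cG$ with probability greater than $1/2$, given full knowledge of $\cG$ and unbounded messages. Then Algorithm~\ref{al:sum}, sending one word per round, takes time polynomial in $t^*+1$ and $\log p$.
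\end{corollary}

\begin{proof}
Proposition~\ref{pr:lower} gives $D\le(t^*+2)^{2f+1}$. Apply Proposition~\ref{pr:cost}.
\end{proof}

\section{Illustrative Examples}\label{se:ex}

We evaluate the guarantees on two families of sparse networks.

\subsection{Example I -- hypercubes with logarithmically many faulty agents}

Let $\cG$ be the hypercube of dimension $m$, with $n=2^m$ agents indexed arbitrarily, and let $2f+1\le m$. Rabin \cite{Rabin} showed that every vertex has a fan to any $m$ other vertices with legs of at most $m+1$ edges. So $D=m+1$ is valid. Algorithm~\ref{al:main} then takes time and communication polynomial in $b$ and $\log(n/\delta)$, up to the largest $f$ that the connectivity allows. For that $f$, there are $n^{\Theta(\log n)}$ subnetworks that omit at most $f$ agents.

The robustness condition of \cite{LZKS} fails here for every $f\ge2$, and there are no triangles for local monitoring. Indeed, when the cube is split into two subcubes, each agent has only one neighbor on the other side.

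Regarding privacy, an agent $v\notin\cC$ has at most two neighbors in the closed neighborhood of each member of $\cC$. If $|\cC|<m/2$, it has a neighbor outside $\cN[\cC]$. So no component of $\cG_\cC$ is a single agent.

\subsection{Example II -- expanders}

Let $\cG$ be $k$-connected, with $k=2f+1$. Write $\partial A$ for the neighbors of a set $A$ that lie outside $A$. Suppose that $|\partial A|\ge\alpha|A|$ whenever $|A|\le n/2$, where $0<\alpha\le1$. We show that one can take
\begin{equation}\label{eq:exp}
D=O\big((f+\log n)/\alpha\big).
\end{equation}
For $|A|>n/2$, apply the expansion property to $\cV\setminus(A\cup\partial A)$. This shows that $|\partial A|\ge\frac\alpha2\min\{|A|,n-|A|\}$ for every $A$.

Take a fan from $v$ to $k$ given agents, of least total length. It is a minimum-cost flow in the usual split network. There each $w\ne v$ is an arc $w^-\to w^+$ of capacity and cost $1$, the source is $v^+$, and the edges give arcs $w^+\to u^-$ of infinite capacity and cost $0$. Optimality provides integer potentials $\pi$ such that
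\begin{itemize}
\item $\pi(u^-)\le\pi(w^+)$ on each edge arc, with equality on the legs;
\item $\pi(w^+)\le\pi(w^-)+1$ off the legs, and $\pi(w^+)\ge\pi(w^-)+1$ on them.
\end{itemize}
For $t\ge\pi(v^+)$, let $A_t=\{w:\pi(w^+)\le t\}$. Each $w\in\partial A_t$ has $\pi(w^-)\le t<\pi(w^+)$. At most one such $w$ lies on each leg, and all the others belong to $A_{t+1}$.

Along a leg $v,w_1,w_2,\dots$, the potentials $t_j=\pi(w_j^+)$ increase strictly. The sizes $n_j=|A_{t_j}|$ therefore satisfy
\[
n_{j+1}-n_j\ge\max\Big\{1,\ \tfrac\alpha2\min\{n_j,n-n_j\}-k\Big\}.
\]
There are $O(k/\alpha)$ indices with $\min\{n_j,n-n_j\}<4k/\alpha$. At every other index the increase is at least $\frac\alpha4\min\{n_j,n-n_j\}$, which can happen $O((\log n)/\alpha)$ times. This proves \eqref{eq:exp}.

For fixed $\alpha$, exact summation thus costs a polynomial in $f$, $b$ and $\log(n/\delta)$, whatever the degrees. Beyond $n$, $f$ and its neighbors, an agent needs to know only a lower bound on $\alpha$.

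\section{Conclusions}

We have shown that exact resilient averaging on undirected $(2f+1)$-connected broadcast networks does not require knowing the graph, recovering the individual states, or enumerating the possible faulty sets. Given a bound $D$ on disjoint path lengths, the agents can build a linear code under attack, certify its output, and trace its failures. Summation then costs a polynomial in $f$, $D$ and the word length. With masking and range checks, the same tool gives average consensus that reveals, up to an error $\delta$, only the sums that exact averaging must reveal.

The result has limits. The protocol fails with a small probability, works with finite-precision states, and has large exponents that we have not tried to reduce. On ring-like networks $D$ is of order $n$, and the communication bound is then polynomial in $n$. We do not know whether the number of words can be made independent of $D$ on unknown networks, or whether the method can be made deterministic or extended to directed networks.

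\end{document}
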